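# Wait-Free Writable Snapshots with Constant-Time Forks and $O((\log\log N)^2)$-Time Accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to fork a shared memory of CAS objects while processes are using it. A fork atomically creates a logical copy of the memory, which any process can read, update and fork again. Our algorithm is deterministic, linearizable and wait-free, and uses single-word read, write and CAS. A fork takes $O(1)$ steps. A read or CAS takes $O((\log\log N)^2)$ steps in the worst case, and $O(1)$ steps once some access to the same location in the same copy has completed. These bounds hold for any contention and any nesting of forks.

Here $N$ is a known bound on the numbers of operations, processes and locations. We assume words of $\Theta(\log N)$ bits and an initially blank address space of size polynomial in $N$. Each operation writes $O(\log\log N)$ cells, and memory is not reclaimed.

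Earlier non-blocking writable snapshots take logarithmic time per update, while $\Omega(\log\log N)$ steps are necessary even for one process. As applications, we obtain constant-time rollback of shared memory and constant-time cloning of a class of lock-free data structures.

## 1 Introduction

Snapshots let a process examine a consistent state of a concurrent data structure while updates continue. Wei, Ben-David, Blelloch, Fatourou, Ruppert and Sun [30] showed that any collection of CAS objects can support constant-time snapshots, with constant overhead on ordinary accesses. Their snapshots are read-only. Many uses of a saved state require writing to it. A speculative computation modifies a private copy, a search explores several continuations of one state, and a recovery procedure resumes from a checkpoint.

For sequential data structures, this is the difference between partial and full persistence [12]. Fully persistent arrays with doubly logarithmic overhead have been known since Dietz [11]. The known concurrent solutions instead keep the data in a tree and copy paths [6, 8, 10, 25], so an update takes logarithmic time even without contention.

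We give a wait-free *forkable memory*. It consists of *branches*, each an array of CAS objects. The operation `fork(b)` returns a new branch with the current contents of $b$. Any number of processes can access and fork any branch concurrently.

Let $N$ be a known bound on the numbers of operations, processes and locations. The algorithm has the following properties.

1. A fork takes $O(1)$ steps.
2. Every read and CAS takes $O((\log\log N)^2)$ steps in the worst case.
3. A read or CAS takes $O(1)$ steps in the initial branch. In any other branch it takes $O(1)$ steps once an access to that location in that branch has completed.
4. The algorithm is deterministic and uses single-word instructions on $\Theta(\log N)$-bit words. Like a van Emde Boas tree without hashing, it addresses a blank memory of polynomial size. Each operation writes $O(\log\log N)$ cells, which are never reclaimed.

Thus the constant bounds of [30] survive, except for first accesses in a new branch. We are not aware of an earlier lock-free or wait-free implementation in which forks, reads and updates all take sublogarithmic time. A factor of $\log\log N$ remains between our bound and the sequential lower bound. The result is asymptotic, and we make no claim about practical performance.

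***Finding Inherited Values.*** Suppose each branch keeps a version list for each location it has accessed. On its first access to $x$, a branch must find the nearest ancestor whose change to $x$ it inherited. Sequential solutions keep the versions of $x$ sorted in Euler-tour order, with integer labels and small buckets. This is hard to make wait-free. Many processes can enter one bucket at once, and a process can stop halfway through relabeling.

Our first idea is to search by *time*. At any past time, a branch was part of exactly one of its ancestors. A single timestamp therefore tells every later search which ancestor to inspect, however many branches began using $x$ at that time. The technique of [30], which assigns a timestamp after publication, lets all concurrent newcomers share one timestamp without retrying.

Our second idea is to group these timestamps into *windows* of polylogarithmic size, and to index the windows in the background. Along any one line of descent, a window begins only after the previous one has finished its indexing work. Hence the index may miss many windows, because of stalled processes, and still bring every search within three windows of its target.

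***Contributions.*** In the model above, this paper gives:

- A wait-free forkable memory with properties 1–4 (Theorem 5).
- Constant-time checkpoint and rollback, and linearizable constant-time cloning for a class of data structures that includes Harris's list and the Michael–Scott queue (Section 5).

## 2 Related Work

Read-only snapshots whose components are read on demand have been studied by Wei et al. [30], Bashari and Woelfel [3], Bashari, Chan and Woelfel [2], and Jayanti et al. [18, 19]. Ben-David et al. [5] showed how to reclaim old versions. Sulimany, Cory and Petrank [27] proved that, under natural assumptions, reads of such objects must write to memory. Our reads do so. None of these objects allows a snapshot to be updated.

Writable snapshots exist for particular data structures. Bronson et al. [8] clone a lock-based search tree lazily, and Prokopec et al. [25] do the same for a lock-free hash trie. Dickerson [10] adapts persistent structures for concurrency and speculation. Ben-David et al. [6] use purely functional structures. All of these copy paths in a tree.

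In the sequential setting, Driscoll et al. [12] made linked structures of bounded in-degree fully persistent with constant amortized overhead. Dietz [11] obtained $O(\log\log N)$ expected amortized time for arrays, and Straka [26] studied worst-case bounds. The $\Omega(\log\log N)$ lower bound comes from predecessor search [24].

We use several known techniques. The search inside a window is the binary search with markers of Waldvogel et al. [29]. Our tables, and the use of polylogarithmic groups to pay for them, follow Willard [31]. Dyadic rebuilding is due to Bentley and Saxe [7] and Overmars and van Leeuwen [23]. Lemma 3 is a concurrent form of weighted ancestor search [20], built on Myers's jump pointers [22]. Idempotent helping appears in [1, 4], and our sets are the augmented tries of [13, 17]. Expanding graphs were used to divide work among asynchronous processes by Chlebus and Kowalski [9], among others.

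## 3 Forkable Memory

**Definition 1 (Forkable Memory).** The state is a set of *branches*, each an array of $N$ one-word *locations*. Initially there is one branch, `root`, filled with zeros.

- `read(b,x)` returns the value of location $x$ in branch $b$.
- `cas(b,x,old,new)` performs a compare-and-swap on that location and reports whether it succeeded. Other branches are unaffected.
- `fork(b)` creates a branch with the same contents as $b$ and returns its name. The new branch is a *child* of $b$.

A name other than `root` may be used only after a fork has returned it.

***Model.*** Processes are asynchronous and may crash. Each has $O(1)$ registers. A step is a word-RAM instruction, or a read, write or CAS on one shared cell. Correctness means linearizability [16]. Let $L=\lceil\log_2N\rceil$, and let *polylog* mean $L^{O(1)}$.

Cells are named by tuples of $O(L)$ bits in total and initially contain $\bot$. Words have $cL$ bits for a sufficiently large constant $c$, so a name is just an address. A process obtains fresh names from its identifier and a private counter. In every tree below, a node counts as its own ancestor.

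### 3.1 Building Blocks

The lemmas in this subsection are proved in Appendix A.

***Tasks.*** A *task* is a procedure that no process owns. The call `advance(T,i)` executes step $i$ of task $T$, and does nothing if $T$ has ended. Any number of processes may make this call, provided $i=1$ or some call `advance(T,i-1)` has returned.

A task modifies memory only by CASes whose results it ignores. The expected value of each such CAS is one that the cell has already held, and the new value is different. These cells never return to an earlier value. In particular, when a task "stores" a value, it performs a CAS from $\bot$.

**Lemma 2.** *`advance` takes $O(1)$ steps. Each task behaves as an additional asynchronous process, whose step $i$ has occurred by the time any `advance(T,i)` returns.*

***Ancestor Search.*** Consider a tree that grows by concurrent `addLeaf` operations. Each node has $O(1)$ integer keys of $O(L)$ bits. Each key is zero at the root and non-decreasing along downward paths. The keys of a node must be fixed before it receives a child or a search starts from it.

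For a parameter $g$, call a node *major* if its depth is a multiple of $g$. For a node $v$ of depth $d$, let $m(v)$ be its ancestor at depth $\max(0,\,g(\lfloor d/g\rfloor-1))$. The path from $m(v)$ to $v$ has at most $2g$ nodes.

**Lemma 3.** *Suppose each major node has an extra task whose length is polylog and independent of $g$. For a suitable polylog $g$:*

1. *`addLeaf` takes $O(1)$ steps.*
2. *Given $v$, a choice of key and $t\ge0$, the deepest ancestor of $v$ with key at most $t$ can be found in $O(\log L)$ steps.*
3. *Once a node $v$ of depth at least $g$ has been added, the extra task of $m(v)$ has finished.*

Inside tasks, we always use a slower ancestor search by jump pointers [22]. It takes $O(L)$ steps and does not depend on $g$.

***Versioned CAS Objects.*** There is one global counter, `clock`, initially 0. *Tick $t$* is the step that changes it from $t$ to $t+1$.

A versioned CAS object [30] is a list of versions, each with a value and a timestamp. An update appends a version with timestamp `TBD` by a CAS on the head of the list. The routine `initTS` replaces `TBD` by reading the clock and performing a CAS. Every operation calls `initTS` on the head before relying on it.

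We make two changes. First, `create(b,x,v)` creates the object `obj[b,x]` lazily, by a CAS from $\bot$ to an initial version with value $v$ and timestamp 0. Second, versions are added and searched using Lemma 3, with timestamps as keys.

**Lemma 4 (based on [30, Section 3]).** *`vRead` and `vCAS` are linearizable and take $O(1)$ steps. A `vCAS` that changes the value is linearized at a step where the clock equals the timestamp of its version. If `readSnapshot(t)` is invoked after tick $t$, it returns the object's value at that tick in $O(\log L)$ steps. Here an object is regarded as holding its initial value from the start.*

### 3.2 A Linearizable Implementation

Algorithm 1 gives the implementation. The routine `locate` is described in Section 4.

```
fork(b)
 1  h = head[b];  initTS(h)
 2  CAS(head[b], h, addLeaf(h, owner b, ts TBD))
 3  n = head[b];  initTS(n)
 4  CAS(clock, n.ts, n.ts+1)
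 5  c = a fresh name
 6  first[c] = head[c] = addLeaf(n, owner c, ts n.ts+1)
 7  return c

read(b,x)          prepare(b,x);  return obj[b,x].vRead()
cas(b,x,old,new)   prepare(b,x);  return obj[b,x].vCAS(old,new)

prepare(b,x)
 8  create(root, x, 0)
 9  if b = root or registered[b,x] then return
10  P = locate(b,x)
11  r = least index in 1..R with stamp(P,r) ≥ β(b)   // binary search
12  if obj[branch(P),x] ≠ ⊥ then (Q,k) = (P,r) else (Q,k) = (parent[P],R)
13  i = 0
14  for d = R/2, R/4, ..., 1
15     if i+d < k and obj[ℓ_b(stamp(Q,i+d)), x] ≠ ⊥ then i = i+d
16  a = ℓ_b(stamp(Q,i));  v = obj[a,x].readSnapshot(ex_b(a))
17  for each prefix j ≠ r of r:  create(ℓ_b(stamp(P,j)), x, v)
18  create(b, x, v)
19  advance(task of P, r)
20  CAS(cell[P,r], ⊥, TBD);  stamp(P,r)
21  registered[b,x] = true
```
**Algorithm 1.** A forkable memory.

***The Fork Tree.*** Each branch $b$ owns a list of nodes, its *spine*, from `first[b]` to `head[b]`. A fork ensures that the spine grows and hangs the child's first node below a new spine node. Together the spines form the *fork tree*. Its root is `first[root]`, with timestamp 0.

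We maintain this tree by Lemma 3 with three keys: the timestamp, the depth of the node, and the depth of its owner in the tree of branches. Let $\mathit{path}(b)$ be the path from the root to `first[b]`. We use the following notation.

- The *birth* $\beta(b)$ is the timestamp of `first[b]`.
- $\ell_b(t)$ is the deepest ancestor branch of $b$ with birth at most $t$. It is the owner of the last node of $\mathit{path}(b)$ with timestamp at most $t$.
- For a proper ancestor $a$ of $b$, the *exit time* $\mathit{ex}_b(a)$ is the timestamp of the last node of $\mathit{path}(b)$ owned by $a$. It equals $\beta(c)-1$, where $c$ is the child of $a$ leading to $b$.

Both $\ell_b(t)$ and $\mathit{ex}_b(a)$ take one ancestor search.

A *point* is a pair $(a,t)$ with $t\ge\beta(a)$. The *lineage* of $b$ is the sequence of points $(\ell_b(t),t)$ for $t\ge0$. The points form a tree whose downward paths from $(\mathtt{root},0)$ are the lineages. This tree is not stored.

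***Windows.*** Let $R$ be a polylog power of two, fixed in Appendix B. A *window* of location $x$ is a triple $P=(x,a,s)$, situated at the point $(a,s)$. We call $s$ its *start* and write $\mathit{branch}(P)=a$.

A window has cells `cell[P,1..R]`. Each goes from $\bot$ to `TBD` to a number. The routine `stamp(P,r)` returns $\infty$ if the cell holds $\bot$. Otherwise it resolves `TBD` as `initTS` does and returns the number. For $r=0$ it returns $s$. Let $\tau_0(P)=s$. For $r\ge1$, let $\tau_r(P)$ be the number eventually stored in cell $r$, or $\infty$ if there is none.

The first window of $x$ is $(x,\mathtt{root},0)$. If $\tau_R(P)$ is finite, then $P$ has a *child* window at every point with time $\tau_R(P)$ below $P$. Windows need no initialization, so all these children come into existence at once. The windows of $x$ on any lineage form a chain, each starting at the last stamp of the previous one.

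The call `locate(b,x)` returns the last window of $x$ on the lineage of $b$ that starts before $\beta(b)$. It also ensures that `parent[P]` is set for the returned window, unless that is the first window.

***Implementing `prepare`.*** A *prefix* of an integer is obtained by zeroing some number of its low-order bits, possibly none or all.

A branch $b$ registers at the first stamp $\tau_r$ that is at least its birth. If this stamp does not exist, line 20 creates it. It does not matter who wins that CAS, because the clock is read afterwards. Registration also creates objects at the ancestors selected by the prefixes of $r$. These objects guide the binary search on lines 13–15 in later calls. Each object holds a correct inherited value, so objects created on behalf of other lineages do no harm.

Before installing stamp $r$, a process runs step $r$ of the window's task. Thus a window has received $R$ steps of work before it has children.

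***Correctness.*** A `read` or `cas` is linearized with its `vRead` or `vCAS`. A fork that returns $c$ is linearized at tick $\beta(c)-1$. Forks that share a tick are ordered arbitrarily. Appendix B proves the following.

**Theorem 5.** *In the model above, Algorithm 1 is a deterministic, wait-free, linearizable forkable memory for executions of at most $N$ operations. A fork takes $O(1)$ steps. A `read` or `cas` on location $x$ of branch $b$ takes $O((\log\log N)^2)$ steps and writes $O(\log\log N)$ cells. It takes $O(1)$ steps if $b$ is the root, or if an access to $x$ in $b$ completed before it was invoked.*

## 4 Locating Windows

Following the chain of windows from its beginning would implement `locate` correctly, but slowly. We build an index that skips all but three links. It uses three more tools, also proved in Appendix A.

**Lemma 6 (Sets [13, 17]).** *A growing set of $O(L)$-bit keys supports wait-free insertion in $O(L)$ steps. One root object points to an immutable version of the set. This version only grows, contains all completed insertions, and contains only insertions that have begun. In any version, the present or absent keys in a range can be counted and selected by rank in $O(L)$ steps. The root may be a versioned CAS object, and tasks may perform all these operations.*

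Call $y$ a *breakpoint* of a function $f$ if $f(y)\ne f(y-1)$.

**Lemma 7 (Tables, after [31]).** *Let $f$ map $O(L)$-bit integers to words, and let $S$ be a nonempty set containing its breakpoints. There is a table from which $f$ can be evaluated in $O(\log L)$ steps. It is built by processing the elements of $S$ independently, in any order and with repetitions. Each element requires $O(L)$ stores and evaluations of $f$.*

A *job of size $W\le N$* has $O(L)$ stages, each consisting of at most $2W$ *units*. A unit takes polylog steps and stores values determined by the job's input and by earlier stages.

**Lemma 8 (Jobs).** *There is a procedure `help`, called with an $O(L)$-bit identifier, that takes polylog steps and can run in a task. It sets the job's `done` flag only after all units have been executed. Once $W\ge1$ calls with distinct identifiers have returned, the flag is set, regardless of how many other calls have stalled.*

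***Indexing an Interval.*** Windows insert themselves into one global set, ordered first by start. Its root is a versioned CAS object. A *dyadic interval* has the form $[i2^j,(i+1)2^j)$. For such an interval $I=[u,u')$, let $\mathit{In}(I)$ consist of the windows that start in $I$ and belong to the global set at tick $u'-1$. After that tick, $\mathit{In}(I)$ is fixed and can be accessed through `readSnapshot`.

Order the children of each point by branch name. In the depth-first tour of the tree of points, give each point an opening and a closing parenthesis. Two parentheses can be compared in polylog steps, by a binary search for the first time at which their lineages differ. Later forks do not affect the result.

The job of $I$ has size $|\mathit{In}(I)|$. It sorts the parentheses of the windows in $\mathit{In}(I)$ into an array $A_I$, breaking ties by location. For each location $x$ that occurs, it builds a table for the following function:

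> $f_{I,x}(\rho)$ is the innermost window of $x$ that is opened but not closed by the first $\rho$ entries of $A_I$, or *none* if there is no such window.

A missing table means *none*. Lemma 13 gives the stages of this job.

***Exploring.*** Call $I$ *ready* if it has length 1, or $\mathit{In}(I)$ is empty, or its `done` flag is set. A ready interval stays ready.

The routine `explore(t)` is called only when the clock is at least $t$. It starts with the maximal dyadic subintervals of $[0,t)$ and recursively halves every interval it finds unready. The intervals at which it stops are its *segments*. They partition $[0,t)$.

***The Task of a Window.*** The task of $P=(x,a,s)$ is initialized by a call `prepare(b,x)`, so $P$ is on the lineage of $b$ and $s<\beta(b)$. It does the following.

1. Give $P$ a jump pointer in the tree of windows of $x$.
2. Run `explore(s)`. Call `help`, with identifier $P$, on every interval found unready.
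3. Let $\alpha$ range over $s$, the left endpoints of the segments, and the timestamps of the last $2g$ nodes of $\mathit{path}(b)$ with timestamp less than $s$. Store in $\mathtt{hint}[x,\ell_b(\alpha),\alpha]$ the deepest ancestor window of $P$ with start at most $\alpha$.
4. Insert $P$ into the global set.

***The Task of a Major Node.*** The extra task of a major node $m$ of the fork tree runs `explore(m.ts)` and stores the segments in order. For each segment $I$ whose flag it found set, it also stores a *rank*. This is the number of entries of $A_I$ that precede the opening parenthesis of the point $(\mathit{owner}(m),m.ts)$.

***Implementing `locate(b,x)`.*** Let $m=m(\mathtt{first}[b])$. The *hint at time $\alpha$* is $\mathtt{hint}[x,\ell_b(\alpha),\alpha]$. At time 0, we take it to be the first window of $x$. Read the hint at $m.ts$ and choose a list of times as follows.

- **Near case: the hint is present.** Use the timestamps of the nodes from $m$ to `first[b]`. Treat the last entry as having no hint.
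- **Far case: the hint is absent.** Use the left endpoints of the segments of $m$, followed by $m.ts$.

In either case, the first entry has a hint and the last does not. Binary search finds adjacent entries $\alpha,\alpha'$ such that a hint was seen at $\alpha$ and none at $\alpha'$. This requires no monotonicity. Let $Q$ be the hint at $\alpha$.

In the far case, $I=[\alpha,\alpha')$ is a segment of $m$. If $m$ has a rank $\rho$ for $I$ and $f_{I,x}(\rho)$ is a window, replace $Q$ by that window.

Finally, while $t=\mathtt{stamp}(Q,R)$ is less than $\beta(b)$, record $Q$ as the parent of $(x,\ell_b(t),t)$ and move $Q$ to this child. Return $Q$.

## 5 Cloning and Rollback

***Cloning Data Structures.*** Let $D$ be a linearizable data structure built from reads and CASes. Assume it works for any number of processes and, apart from allocating fresh locations, uses no process identifiers or local state between operations. Run each operation of $D$ within one branch.

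For a branch $b$, let $E_b$ consist of the memory accesses of its ancestors up to the respective forks, followed by the accesses in $b$. By Theorem 5, $E_b$ is an execution of $D$ in which the operations pending at those forks have crashed. It is therefore linearizable, and lock-freedom or wait-freedom holds within each branch.

A helper might still complete an inherited pending operation in a child. The following condition, which strengthens the direct linearizability of [30], prevents this from changing the child's abstract state.

**Corollary 9.** *Let $D$ be as above. Suppose there is a function $F$ from memory contents to abstract states such that every execution has linearization points with two properties:*

1. *The abstract state always equals $F$ of the memory.*
2. *Each operation that changes the abstract state is linearized at one of its own steps.*

*Then, under the assumptions of Theorem 5, `fork` is a linearizable constant-time clone operation for $D$.*

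*Proof.* Linearize the operations invoked in $b$ as in $E_b$. At the fork, parent and child have the same memory and hence the same abstract state. Inherited operations take no further steps in $E_b$, so only operations invoked in $b$ change its abstract state afterwards. ∎

Harris's list [15] qualifies, with updates linearized at their linking or marking CAS. So does the Michael–Scott queue [21], with enqueues linearized at their linking CAS and successful dequeues at their CAS on the head.

***Rollback.*** Keep the name of the current branch in a register, which every operation reads first. A checkpoint is a fork that is never updated. To restore it, fork it again and write the result to the register. Both operations take $O(1)$ steps.

Linearize a restore at its write. Some operations may take effect on a branch after the write that replaced it. They all began before that write, so we linearize them immediately before it, in their original order. The replaced branch is never installed again, so all responses remain correct.

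***Distance from Optimality.*** The usual reduction from predecessor search applies to our model. Pătraşcu and Thorup [24] proved that static predecessor search on $n$ keys from $[0,n^2)$ requires $\Omega(\log\log n)$ probes with $n\log^{O(1)}n$ words of $\Theta(\log n)$ bits.

Take $n=\lfloor(N-1)/3\rfloor$. One process first stores in each location $x<n$ the largest key below $xn$. Then, for $y=0,\dots,n-1$, it stores each key of the form $xn+y$ in location $x$ and forks the root to obtain $b_y$. The predecessor of $xn+y$ is now `read`$(b_y,x)$.

If operations take at most $\log N$ steps, the written cells fit in a perfect hash table [14] of $O(n\log n)$ words. A query can simulate the read on this table, keeping its own writes private. Hence every deterministic forkable memory has an operation that takes $\Omega(\log\log N)$ steps. Whether a wait-free algorithm can attain this bound remains open.

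## A Proofs for the Building Blocks

*Proof of Lemma 2.* A write-once cell `state[T,i]` points to an immutable record of the task's registers after step $i$. Callers of step 1 agree on `state[T,0]` by CAS. A caller of step $i$ reads state $i-1$, executes the instruction, and proposes the resulting state by a CAS from $\bot$.

A read or allocation takes effect when the winning caller executes it. A CAS takes effect when it is first executed. After that, the cell never holds the expected value, so repetitions change nothing. In each case, the instruction takes effect between the installations of states $i-1$ and $i$.

A task that needs mutable scratch space can keep it in an immutable search tree. This preserves polylog running time. ∎

*Proof of Lemma 7.* For every dyadic interval of length at least 2 that meets $S$, store the values of $f$ at the left endpoints of its two halves. Each element of $S$ lies in $O(L)$ such intervals.

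Given $y$, binary search over the lengths finds the smallest stored interval containing $y$. The half containing $y$ is a singleton or contains no breakpoint. Hence $f$ is constant on that half. ∎

*Proof of Lemma 3.* Myers [22] gives each node one jump pointer, computable from its parent in $O(1)$ steps. From depth $d$, these pointers find the deepest ancestor satisfying a monotone condition in $O(1+\log d)$ steps. We keep two such pointers. One is for the whole tree and gives the slow search. The other treats each major node as a root and searches a block of $g$ levels in $O(\log g)$ steps. Each node also points to its nearest major ancestor.

A major node at depth $eg$ has *index* $e$. A *run* consists of the major nodes on one path with indices in $[i2^j,(i+1)2^j)$. It is named by $j$ and its last node. For each key, its table maps $t$ to the shallowest node of the run whose key exceeds $t$, if any. The breakpoints are among the keys of its nodes.

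The task of a major node of index $e$ has three parts.

1. For each $j$ with $2^j\le e$, take its major ancestor of index $e-2^j$. Process that ancestor's keys in the tables of its run of length $2^j$. This whole run lies above the current node.
2. Store, in order, the maximal runs on its path that satisfy $(i+2)2^j\le e+1$.
3. Run the extra task.

The runs in part 2 partition the indices $[0,e)$. There are at most two of each length, since maximality implies $(i+4)2^j>e+1$. Their tables are complete once this task and those of its major ancestors have finished.

Using the slow search, the task has polylog length independent of $g$. Choose $g$ to be a power of two at least this length. When adding a node at depth $eg+i$, where $1\le i\le g$, run step $i$ of the task of its ancestor at depth $eg$. This proves claims 1 and 3.

To search from $v$, first test its nearest major ancestor and $m(v)$. If either has key at most $t$, one block search suffices. Otherwise, binary search the runs stored at $m(v)$ for the first whose last key exceeds $t$. Its table gives the shallowest major ancestor $z$ with key greater than $t$. If there is no such run, then $z=m(v)$. A block search from the parent of $z$ finds the answer. The total is $O(\log L+\log g)=O(\log L)$. ∎

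*Proof of Lemma 4.* Wei et al. prove that `vRead` and `vCAS` are linearizable. Changes are linearized in list order, each at the clock read that supplies its timestamp. Their proof is unaffected by which process increments the clock. Lazy creation is indistinguishable from creation at the start, and `addLeaf` adds $O(1)$ steps.

A `readSnapshot(t)` reads the head, calls `initTS`, and finds the newest version with timestamp at most $t$ by Lemma 3. Any version appended later receives a timestamp greater than $t$. The version found is therefore the last one linearized before tick $t$. ∎

*Proof of Lemma 6.* Use the complete binary trie over the keys. Each trie node points to an immutable record holding a count and two child records, with $\bot$ denoting the empty set. To *refresh* a node, read it, read its children, and try to install a fresh record by CAS. An insertion sets its leaf and then refreshes each ancestor twice, from the bottom up.

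A successful refresh reads the children after the previous record was installed, so versions only grow. If both refreshes of an insertion fail, some refresh succeeds during the second. It read the node after the first began, so it includes the inserted key. Counting and selection descend the immutable records.

No cell repeats a value, and no CAS result is needed. If the root is versioned, we end its `vCAS` by calling `initTS` on the current head, whatever the outcome. This suffices because every version behind the head is already stamped. ∎

*Proof of Lemma 8.* We use the following consequence of the dispersers of Ta-Shma, Umans and Zuckerman [28].

> For every power of two $K\le2^n$, there is a bipartite graph with left side $\{0,1\}^n$, left degree $n^{O(1)}$, and $M\ge\max(1,K/n^{O(1)})$ right vertices, in which any $K$ left vertices have at least $M/2$ neighbors. Neighbors are computable in $n^{O(1)}$ time.

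Let the left vertices be the identifiers. Given a list of $u$ units, assign them to right vertices as follows. If $M\le u$, split the list into $M$ nearly equal blocks. Otherwise, give vertex $i$ the unit $i\bmod u$. Each identifier receives the units of its neighbors. It receives $L^{O(1)}\lceil u/K\rceil$ units, and any $K$ identifiers together receive at least $u/4$.

Each stage keeps a set of executed units by Lemma 6 and proceeds in *phases*. Phase $\varphi$ has a list $U_\varphi$, represented as the complement of a version of this set. Initially, $U_0$ contains all units of the stage.

If $U_\varphi$ is empty, a caller moves to the next stage, or sets `done` after the last stage. Otherwise, it executes and inserts its assigned units of $U_\varphi$, and then reads the set. If more than $3|U_\varphi|/4$ units are missing, it *gives up* and returns. If not, it proposes the version it read for phase $\varphi+1$ by a CAS from $\bot$, and continues with the winning version.

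There are at most $\Phi=O(L^2)$ phases in all. Let $K$ be the largest power of two at most $\lceil W/\Phi\rceil$. Then $u/K=O(\Phi)$, so a call takes polylog steps.

Suppose $K$ callers give up in one phase. The last of them to read the set sees all of their units, which cover a quarter of $U_\varphi$. It also sees every unit outside $U_\varphi$, so it cannot give up. Thus at most $\Phi(K-1)<W$ callers give up altogether. Every other caller that returns has set the flag. ∎

## B Detailed Proof of Correctness

Fix an execution. Where the lemmas below depend on one another, they refer only to earlier steps, so they hold by simultaneous induction on the execution.

### B.1 Forks and Stamps

**Lemma 10.** *If `fork(b)` returns $c$, then tick $\beta(c)-1$ occurs during the call, and $\beta(c)>\beta(b)$.*

*Proof.* The node $n$ on line 3 was installed after the read on line 1, whether or not line 2 succeeded. Its timestamp was read from the clock after its installation. Tick $n.ts$ follows that read and occurs no later than line 4. The clock was at least $\beta(b)$ when the call began, so $n.ts\ge\beta(b)$. ∎

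In particular, the clock is at least $\beta(b)$ throughout every operation on $b$.

**Lemma 11.** *Let $P$ be a window of $x$ and let $1\le r\le R$.*

1. *A call `stamp(P,r)` made when the clock is at least $t$ returns a value less than $t$ if and only if $\tau_r(P)<t$. Any finite value it returns is $\tau_r(P)$.*
2. *If $\tau_r(P)$ is finite, some branch $b$ with $P$ on its lineage satisfies $\tau_{r-1}(P)<\beta(b)\le\tau_r(P)$.*
3. *If $\tau_r(P)$ is finite, then $\mathtt{obj}[\mathit{branch}(P),x]$ was created, and steps $1,\dots,r$ of the task of $P$ occurred, before cell $r$ left $\bot$. This was before tick $\tau_r(P)$.*

*Proof.* A cell's number is read from the clock after the cell leaves $\bot$. If a call sees $\bot$ when the clock is at least $t$, the final value is therefore at least $t$. This gives claim 1.

Consider the call `prepare(b,x)` that installs `TBD` in cell $r$. On lines 10–11 it established $\tau_{r-1}(P)<\beta(b)$, and the clock was already at least $\beta(b)$. This gives claim 2.

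That call executed line 17 with prefix 0, and then line 19. Step $r-1$ had already occurred, by induction on $r$. This gives claim 3. ∎

Thus the finite stamps of a window strictly increase, and the binary search on line 11 is valid.

**Lemma 12.** *Let $P=(x,a,s)$ lie on the lineages of $b$ and $b'$, both born after $s$.*

1. *The paths $\mathit{path}(b)$ and $\mathit{path}(b')$ have the same nodes with timestamp less than $s$.*
2. *If $\tau_R(P)$ is finite, then $\mathit{path}(b)$ has a node with timestamp in $[s,\tau_R(P))$.*

*Proof.* Both paths follow $\mathit{path}(a)$ and then the spine of $a$, which they leave at nodes with timestamp at least $s$. This gives claim 1.

For claim 2, use Lemma 11(2) to choose $b'$ with $s<\beta(b')\le\tau_1(P)$. Its path leaves the spine at a timestamp in $[s,\tau_1(P))$. Of the two nodes where the paths leave the spine, the earlier is on $\mathit{path}(b)$ and has a timestamp in that range. ∎

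### B.2 The Index

We will choose $R$ to be at least the length of a window's task. Lemma 11(3) then gives the following property.

> **(F)** If $\tau_R(P)$ is finite, the task of $P$ finishes before that stamp is set and before tick $\tau_R(P)$. In particular, if $\tau_0(P)$ and $\tau_R(P)$ both lie in a dyadic interval $I$, then $P\in\mathit{In}(I)$.

The running-time bounds in the next two lemmas do not use (F).

**Lemma 13.** *The array $A_I$ and the tables for $f_{I,x}$ are computed by a job of size $|\mathit{In}(I)|$.*

*Proof.* The first stage selects the windows by rank and stores their parentheses. Merge sort takes $O(L)$ stages, in which each unit places one entry by binary search in the neighboring sorted block. One sort produces $A_I$. A second sorts the entries by location and then by position in $A_I$.

To evaluate $f_{I,x}(\rho)$, use the second array to find the last parenthesis of $x$ among the first $\rho$ entries of $A_I$. If there is none, the answer is *none*. If it opens a window, that window is the answer.

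If it closes $Q$, the windows of $x$ still open are exactly the proper ancestors of $Q$ in $\mathit{In}(I)$. If the parent of $Q$ starts in $I$, it belongs to $\mathit{In}(I)$ by (F) and is the answer. Otherwise no proper ancestor starts in $I$, and the answer is *none*.

Each evaluation takes polylog steps. The breakpoints of $f_{I,x}$ are positions of parentheses of $x$. A last stage, with one unit per parenthesis, builds all tables by Lemma 7. ∎

The next lemma shows that stalled processes cannot leave much of the index unfinished.

**Lemma 14.** *Every run of `explore(t)` finds $O(L^2)$ intervals unready and returns $O(L^2)$ segments.*

*Proof.* Let $I_1,\dots,I_h$ be the intervals of one length that the run finds unready, from left to right. Put $W_i=|\mathit{In}(I_i)|\ge1$.

Consider a window $P\in\mathit{In}(I_j)$ with $j>i$, and let $s$ be its start. Its insertion began before the clock reached $t$. It had therefore completed its own exploration and all its `help` calls before our run began.

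We have $I_i\subseteq[0,s)\subseteq[0,t)$. Our run found every dyadic interval between $I_i$ and $[0,t)$ unready. Since readiness is permanent, they were also unready when $P$ explored. Hence $P$ reached $I_i$ and completed a call to `help` on it.

The flag of $I_i$ was still unset when our run tested it. By Lemma 8,
$$W_i>\sum_{j>i}W_j .$$
Thus $W_1\ge2^{h-1}$. Each operation advances the task of at most one window, so $W_1\le N$ and $h\le L+1$. There are $O(L)$ lengths and $O(L)$ initial intervals, which proves both bounds. ∎

We can now fix the parameters. By Lemma 14, the extra task of a major node has polylog length independent of $g$ and $R$. Choose $g$ by Lemma 3. A window's task makes $O(L^2)$ calls to `help` and stores $O(L^2+g)$ hints. Its length is therefore polylog and independent of $R$. Choose $R\ge2$ to be a power of two at least this length.

**Lemma 15.** *`locate(b,x)` meets its specification and takes $O(\log^2L)$ steps.*

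*Proof.* Let $P_0,\dots,P_q$ be the windows of $x$ on the lineage of $b$ that start before $\beta(b)$, with starts $s_0<\dots<s_q$. By (F), the tasks of $P_0,\dots,P_{q-1}$ finished before the call.

A hint at $\alpha<\beta(b)$ is the last $P_i$ with $s_i\le\alpha$. This holds whichever task stored it, because that task's lineage agrees with ours through time $\alpha$.

In the far case, $m.ts>0$, so $m$ is not the root and its task has finished by Lemma 3. The point $(\mathit{owner}(m),m.ts)$ is on the lineage of $b$. The table lookup therefore returns the last $P_i$ in $\mathit{In}(I)$, if there is one.

In both cases the final loop starts on the chain, and by Lemma 11(1) it stops at $P_q$. Every window other than the first is initially reached through this loop, which records its parent. It remains to show that the loop moves at most three times.

We first prove the following claim.

> $(*)$ Let $\gamma$ be the timestamp of a node between $m$ and `first[b]`, inclusive. If the call sees no hint at $\gamma$, then only $P_q$ can start in $[\gamma,\beta(b))$.

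Suppose instead that $i<q$ and $s_i\ge\gamma$. If $s_i=\gamma$, the task of $P_i$ stored this hint. Otherwise, the node is among the last $2g$ nodes of $\mathit{path}(b)$ with timestamp less than $s_i$. By Lemma 12(1), the task again stored the hint. It finished before our call, which is a contradiction.

*Near case.* The times $\alpha,\alpha'$ belong to consecutive nodes of $\mathit{path}(b)$. By Lemma 12(2), at most one $P_i$ starts strictly between them. By $(*)$, at most one starts in $[\alpha',\beta(b))$. That range is empty if $\alpha'$ is the last entry of the list. The loop moves at most twice.

*Far case.* Consider the windows that follow the loop's initial window $Q$. Their starts exceed $\alpha$ and lie in three ranges.

- *The range $(\alpha,\alpha')$.* This is empty if $I$ has length 1. Otherwise, either $\mathit{In}(I)$ is empty or the table was consulted, so no window following $Q$ belongs to $\mathit{In}(I)$. If two consecutive ones started in this range, (F) would put the first in $\mathit{In}(I)$. So there is at most one.

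- *The range $[\alpha',m.ts)$.* Suppose $\alpha'\le s_i<s_{i+1}<m.ts$. By (F), the task of $P_i$ finished before $m$ began exploring. Each of its segments was then ready, and so lies within a single segment of $m$. Since $\alpha'$ is the left endpoint of a segment of $m$, it equals $s_i$ or is the left endpoint of a segment of $P_i$. Hence $P_i$ stored the hint at $\alpha'$ before our call, a contradiction. So there is at most one.

- *The range $[m.ts,\beta(b))$.* There is at most one, by $(*)$.

The loop moves at most three times.

The list has $O(L^2+g)$ entries, so the binary search makes $O(\log L)$ probes. Each probe and each move uses $O(1)$ ancestor searches, and there is at most one table lookup. The total is $O(\log^2L)$. ∎

### B.3 Linearizability

Define the *inherited value* by $\mathit{inh}(\mathtt{root},x)=0$ and the following rule. If $c$ is a child of $a$, then $\mathit{inh}(c,x)$ is the value written by the last change to `obj[a,x]` with timestamp less than $\beta(c)$. If there is no such change, it is $\mathit{inh}(a,x)$.

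**Lemma 16.** *Every object `obj[c,x]` is created with value $\mathit{inh}(c,x)$.*

*Proof.* We use induction on the creation steps. Line 8 is correct. Consider a call `prepare(b,x)` that reaches line 16. The stamp used there is less than $\beta(b)$, so $a$ is a proper ancestor of $b$.

The object `obj[a,x]` exists. If $i>0$, it was seen on line 15. If $i=0$ and $Q=P$, it was seen on line 12. Otherwise $Q$ is the parent of $P$, and Lemma 11(3) applies. This parent exists because line 8 makes the test on line 12 succeed for the first window.

Call a proper ancestor $c\ne\mathtt{root}$ of $b$ *relevant* if `obj[c,x]` has a change with timestamp at most $\mathit{ex}_b(c)$. We claim that every relevant $c$ is an ancestor of $a$.

The `vCAS` making that change began after some call `prepare(c,x)` executed line 21. Let $P'$ and $r'$ be the window and index of that call, and let $\tau=\tau_{r'}(P')$. The call fixed $\tau$ on line 20, before the change obtained its timestamp. Therefore
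$$\beta(c)\le\tau\le\mathit{ex}_b(c)<\beta(b).$$
It follows that $\ell_b(\tau)=c$, that $P'$ is on the lineage of $b$, and that line 21 was executed before our call began. Lines 17–18 then give:

> $(\dagger)$ For every prefix $j$ of $r'$, the object $\mathtt{obj}[\ell_b(\tau_j(P')),x]$ existed before our call.

If $r'=R$, replace $P'$ by its child $(x,c,\tau)$ and $r'$ by 0. This preserves $(\dagger)$ and the equality $\tau=\tau_{r'}(P')$.

Since $P'$ starts before $\beta(b)$, it is $P$ or an earlier window of the chain. If $P'=P$, then $(\dagger)$ makes the test on line 12 succeed. So in all cases $P'$ equals or precedes $Q$.

If $P'$ precedes $Q$, then $\tau\le\tau_0(Q)$. If $P'=Q$, then $r'<k$, and every nonzero prefix of $r'$ passes the test on line 15. The loop chooses the bits of $i$ greedily from the highest, so it ends with $i\ge r'$. Either way $\tau\le\tau_i(Q)$. Hence $c=\ell_b(\tau)$ is an ancestor of $a=\ell_b(\tau_i(Q))$, proving the claim.

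By Lemma 4 and the induction hypothesis, $v$ is the value inherited by the child of $a$ leading to $b$. No branch strictly between $a$ and $b$ is relevant. Thus $v=\mathit{inh}(c,x)$ for every ancestor $c$ of $b$ strictly below $a$. This justifies line 18.

For line 17, consider a prefix $j\ne r$ of $r$. If $Q=P$ and $j\le i$, then $j\le i<r$ implies that $j$ is also a prefix of $i$. Its object was seen on line 12 or 15, so `create` has no effect. In every other case, $\tau_j(P)\ge\tau_i(Q)$. The selected branch is then either $a$, whose object exists, or a branch strictly below $a$, for which $v$ is correct. ∎

*Proof of Theorem 5.* By Lemmas 4 and 10, the linearization points lie within their operations. Forks that never return can be omitted, since their branches are never used.

Define the content of $x$ in $b$ to be the value of `obj[b,x]` if that object exists, and $\mathit{inh}(b,x)$ otherwise. By Lemma 16, creating an object changes no content. By Lemma 4, each `read` and `cas` acts correctly on this content at its linearization point.

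A change precedes tick $\beta(c)-1$ exactly when its timestamp is less than $\beta(c)$. Hence $\mathit{inh}(c,x)$ is the content of $x$ in the parent of $c$ at the fork's linearization point. The implementation therefore satisfies Definition 1.

A fork takes $O(1)$ steps by Lemma 3. An access that returns from `prepare` on line 9 also takes $O(1)$ steps. Any other access calls `locate` once and makes $O(\log R)=O(\log L)$ further calls to `stamp`, `create` and ancestor search. By Lemmas 3, 4 and 15, it takes $O(\log^2L)=O((\log\log N)^2)$ steps.

Ancestor searches write nothing. Each call to `locate`, `stamp`, `create` or `advance`, and each operation on a versioned CAS object, writes $O(1)$ cells. An access therefore writes $O(\log\log N)$ cells. ∎
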